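\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bfm}{\mathbf m}
\newcommand{\ii}{\mathrm i}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{A Ladder-Operator Proof of the\\
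Conditional Quantum Kac--Bernstein Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two independent finite-mode bosonic inputs of finite energy, each with a
quantum memory of finite entropy, meet at a balanced beam splitter.
Hosseini, Zhao and Hayashi proved that the outputs are conditionally
independent given the memories exactly when both inputs are, sector by
sector, displaced copies of one Gaussian state. We give a short proof of
their full theorem, with infinite-dimensional memories allowed. We
differentiate the normalized partial characteristic functions at the
origin and split the derivatives along the eigenspaces of the memory
states. The pieces are ladder operators, and an induction over the
eigenvalues yields the whole thermal Fock factor at once. Chernoff's
product formula then recovers the inputs from these derivatives.
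\end{abstract}

\section{Introduction}
\label{sec:intro}

If two independent random vectors have independent sum and difference,
then both are Gaussian, with the same covariance. This is the theorem of
Kac and Bernstein \cite{Kac,Bernstein}. For the characteristic
functions, the hypothesis reads
\begin{equation}\label{eq:classical}
\varphi_1(s+t)\varphi_2(s-t)
=\varphi_1(s)\varphi_1(t)\varphi_2(s)\varphi_2(-t).
\end{equation}
Applied to conditional laws, the theorem is a tool for proving Gaussian
optimality in information theory \cite{GengNair}. It also has a bosonic
version, in which the sum and difference are the outputs of a beam
splitter \cite{Springer,Cuesta}.

Hosseini, Zhao and Hayashi \cite{HZH} recently treated bosonic inputs
with quantum side information. They consider independent states $\rho_i$
on $A_iU_i$, $i=1,2$, where $A_i$ has finitely many modes and finite
energy, and the state $\mu_i$ of the memory $U_i$ has finite entropy. A
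balanced beam splitter turns $A_1A_2$ into $A_+A_-$. Their theorem says
that $I(A_+:A_-\mid U_1U_2)=0$ if and only if, up to unitaries on the
memories,
\begin{equation}\label{eq:intronormal}
\rho_i=\bigoplus_j p_j^{(i)}\,\gamma_{AQ}^{b_j^{(i)}}\otimes\nu_j^{(i)},
\qquad i=1,2.
\end{equation}
Here $Q$ is a set of at most countably many thermal modes inside the
memory, and $\gamma_{AQ}^b$ is a fixed Gaussian state displaced by $b$
on $A$.

The proof in \cite{HZH}, which is the only one we know, replaces
$\varphi_i(s)$ by a contraction $K_i(s)$ on the memory. The quantum
Markov structure \cite{HJPW,JP} gives an operator form \eqref{eq:B} of
\eqref{eq:classical} and a commutation relation \eqref{eq:M}. Most of the
work then goes into finding $Q$. The solutions of \eqref{eq:B} are
classified as multiples of projective representations. These are
extended to a Weyl system over a completed covariance space, whose
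frequencies are matched between the inputs by a KMS identity. Finite
sets of modes are split off by the Stone--von Neumann theorem and
Takesaki's theorem on conditional expectations. A further argument
handles infinitely many modes.

We take the two identities in the opposite order, and we look first at
the derivative $X_i(s)$ of $K_i$ at the origin. The useful feature of
$\mu_i$ is that its eigenspaces are finite-dimensional and can be listed
by decreasing eigenvalue. Let $X_i^{[q]}(s)$ be the part of $X_i(s)$ that
multiplies the eigenvalue by $q$. On each eigenspace it is a finite
matrix, so these parts can be multiplied with no concern for domains.
The argument has three steps.
\begin{enumerate}
\item Differentiating \eqref{eq:M} gives
\[
[X_1^{[q]}(s),X_1^{[r]}(t)]\otimes I
=I\otimes[X_2^{[q]}(s),X_2^{[r]}(t)].
\]
The commutators are therefore scalars, equal for the two inputs. The
parts with $q<1$ are creation operators, and $q$ is their Boltzmann
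factor.
\item Every eigenvector of $\mu_i$ is a vacuum vector plus vectors
created from larger eigenvalues. By induction, the memory is a thermal
Fock space tensored with its space of vacua. The number of modes plays
no role.
\item Equation \eqref{eq:B} makes $K_i(s)$ a nonnegative multiple of
$K_i(s/2^k)^{2^k}$. By Chernoff's product formula, these powers converge
to $e^{\ii X_i(s)}$, which is now an explicit Weyl operator.
\end{enumerate}
These steps replace the whole construction of $Q$ described above.
Apart from standard facts on Fock space and entropy, we quote two
theorems: the Markov decomposition of Jen\v{c}ov\'a and Petz \cite{JP},
on which \cite{HZH} also relies, and Chernoff's formula \cite{Chernoff}.
No result of \cite{HZH} is assumed. We do not reprove their auxiliary
classification of \eqref{eq:B} in the absence of \eqref{eq:M} and of an
energy bound, since the theorem does not require it.

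Several ideas do come from \cite{HZH}: the operators $K_i$, the
derivation of \eqref{eq:B} and \eqref{eq:M} through a regularized Markov
state, the doubling identities, the recovery of $\gamma_{AQ}$ from one
block, and the converse. That paper also decomposes by frequency, on its
covariance space. Splitting the operators themselves by Bohr frequency is
customary for open quantum systems \cite{Davies}. Step~2 adapts the
vacuum-space argument for graded modules over Heisenberg algebras
\cite[Section~1.7]{FLM}, and Step~3 is an operator form of the familiar
proof of Gaussianity by repeated halving.

\textbf{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation, states the quoted results and
constructs $K_i$ and $X_i$. The theorem is in Section~\ref{sec:main}.
Section~\ref{sec:markov} obtains \eqref{eq:B} and \eqref{eq:M}.
Section~\ref{sec:ladder} contains Steps~1 and~2, and
Section~\ref{sec:solve} contains Step~3.
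Section~\ref{sec:reconstruction} deduces \eqref{eq:intronormal} and
proves the converse.

\section{Preliminaries and Definitions}
\label{sec:prelim}

\subsection{Bosonic conventions}

States are density operators on separable Hilbert spaces. Inner products
are antilinear in the first argument, and countable sets may be finite.
The system $A$ has $n<\infty$ modes, a vector $R_A$ of $d=2n$
quadratures, and number operator $H_A$. Its Weyl operators are
$W_A(s)=e^{\ii s\tp R_A}$, $s\in\R^d$. The displacement unitary $D_A(b)$
obeys $D_A(b)^*W_A(s)D_A(b)=e^{\ii b\tp s}W_A(s)$. If $\gamma$ is a joint
state of $A$ and another system, $\gamma^b$ denotes its conjugate
$(D_A(b)\otimes I)\gamma(D_A(b)\otimes I)^*$.

For a countable, possibly empty set $\cI$, let $\cH_Q$ be the symmetric
Fock space over $\ell^2(\cI)=\ell^2(\cI;\C)$. Its occupation vectors
$|\bfm\rangle$ are indexed by the finitely supported families
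$\bfm=(m_\ell)_{\ell\in\cI}$ of nonnegative integers. Given
$q_\ell\in(0,1)$ with $\sum_\ell q_\ell<\infty$, the product of the
one-mode thermal states with parameters $q_\ell$ is
\begin{equation}\label{eq:thermal}
\tau_Q=\frac1{\mathcal Z}\sum_{\bfm}q^{\bfm}|\bfm\rangle\langle\bfm|,
\qquad q^{\bfm}=\prod_\ell q_\ell^{m_\ell},
\qquad \mathcal Z=\sum_{\bfm}q^{\bfm}.
\end{equation}
We use three standard facts; see \cite[Section~X.7]{ReedSimon} and
\cite[Section~5.2.1]{BratteliRobinson}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:core}
For $f\in\ell^2(\cI)$, the field
$\phi(f)=\sum_\ell(f_\ell a_\ell^\dagger+\bar f_\ell a_\ell)$ is
essentially self-adjoint on the finite-particle vectors. It is bounded at
each fixed particle number, so the span of the $|\bfm\rangle$ is a core.
The unitary $W_Q(f)=e^{\ii\phi(f)}$ is strongly continuous in $f$.
\item\label{F:unique}
The Weyl operators act irreducibly. Hence a state $\rho$ on $AU$ is
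determined by the function $s\mapsto\Tr_A[\rho(W_A(s)\otimes I)]$.
Likewise, a state $\gamma$ on $AQ$ is determined by the values of
$\chi_\gamma(s,f)=\Tr[\gamma(W_A(s)\otimes W_Q(f))]$ at finitely
supported $f$.
\item\label{F:beam}
For $Y=A$ or $Q$, second quantization of the sum--difference map gives a
unitary $B_Y$ on $\cH_Y\otimes\cH_Y$, the balanced beam splitter, with
\begin{equation}\label{eq:beam}
B_Y^*\bigl(W_Y(x)\otimes W_Y(y)\bigr)B_Y
=W_Y\Bigl(\frac{x+y}{\sqrt2}\Bigr)\otimes
 W_Y\Bigl(\frac{x-y}{\sqrt2}\Bigr).
\end{equation}
It conserves the total occupation of the two copies of each mode. In
particular, $B_Q$ commutes with $\tau_Q\otimes\tau_Q$.
\end{enumerate}
A state $\gamma$ on $AQ$ is \emph{centered Gaussian} if, on pairs $(s,f)$
with $f$ finitely supported, $\chi_\gamma$ is the exponential of a real
quadratic form. This says that each marginal on $A$ and finitely many
modes of $Q$ is Gaussian with mean zero.

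\subsection{The mixing experiment}

For $i=1,2$, let $\rho_i$ be a state on $A_iU_i$, where $A_i$ is a copy
of $A$, and let $\mu_i=\Tr_{A_i}\rho_i$. We take $\cH_{U_i}$ to be the
support of $\mu_i$, which makes $\mu_i$ faithful. The standing hypotheses
are
\begin{equation}\label{eq:assumptions}
\Tr[\rho_i(H_{A_i}\otimes I)]<\infty,\qquad S(\mu_i)<\infty,
\qquad i=1,2,
\end{equation}
where $S$ is the von Neumann entropy. Applying $B_A$ to the part $A_1A_2$
of $\rho_1\otimes\rho_2$ produces a state $\omega$ on $A_+A_-U_1U_2$.
Both $A_+$ and $A_-$ have finite energy, and so finite entropy. By
subadditivity, every marginal of $\omega$ has finite entropy. As usual,
\[
I(B:C\mid M)=S(BM)+S(CM)-S(M)-S(BCM).
\]

\subsection{Two quoted theorems}

\begin{theorem}[{Jen\v{c}ov\'a and Petz \cite[Section~6]{JP}}]
\label{thm:JP}
Let $\zeta$ be a faithful state on $BMC$ with $S(B)$, $S(M)$, $S(C)$
finite and $I(B:C\mid M)_\zeta=0$. Then there is a countable
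decomposition $\cH_M=\bigoplus_a\cH_{L_a}\otimes\cH_{R_a}$ in which
$\zeta=\bigoplus_a r_a\,\zeta^a_{BL_a}\otimes\zeta^a_{R_aC}$, for some
probabilities $r_a>0$ and states $\zeta^a_{BL_a}$, $\zeta^a_{R_aC}$.
\end{theorem}

\begin{theorem}[{Chernoff \cite{Chernoff}; see
\cite[Theorem~III.5.2]{EngelNagel}}]
\label{thm:Chernoff}
Let $C(\varepsilon)$, $\varepsilon\ge0$, be a strongly continuous family
of contractions on a Hilbert space, with $C(0)=I$. Suppose that $X$ is
essentially self-adjoint on $\cD$ and that
$(C(\varepsilon)\xi-\xi)/\varepsilon\to\ii X\xi$ as
$\varepsilon\downarrow0$, for all $\xi\in\cD$. Then
$C(1/N)^N\to e^{\ii\overline X}$ strongly as $N\to\infty$.
\end{theorem}

\subsection{Normalized partial characteristic functions and their derivatives}

\begin{lemma}[Normalization and derivative]\label{lem:K}
Let $\rho$ be a state on $AU$ whose marginal $\mu$ on $U$ is faithful,
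and let $\cD$ be the algebraic span of the eigenvectors of $\mu$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The equation
\begin{equation}\label{eq:K}
\Tr_A[\rho(W_A(s)\otimes I)]=\mu^{1/2}K(s)\mu^{1/2}
\end{equation}
has exactly one bounded solution $K(s)$. It is a contraction, strongly
continuous in $s$, with $K(0)=I$ and $K(-s)=K(s)^*$.
\item If $A$ has finite energy, the norm limit
\[
X(s)\xi=\lim_{\varepsilon\to0}
\frac{K(\varepsilon s)\xi-\xi}{\ii\varepsilon}
\]
exists for $\xi\in\cD$. The operator $X(s):\cD\to\cH_U$ is symmetric and
depends real-linearly on $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an orthonormal eigenbasis, $\mu e_k=\lambda_ke_k$. A purification
of $\rho$ has the form $\sum_k\sqrt{\lambda_k}\,e_k\otimes\psi_k$, with
orthonormal vectors $\psi_k\in\cH_A\otimes\cH_E$; we omit the identity on
$E$. The $(k,l)$ entry of the left side of \eqref{eq:K} is
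$\sqrt{\lambda_k\lambda_l}\,\ip{W_A(-s)\psi_l}{\psi_k}$. Let $J$ be the
antilinear isometry with $Je_k=\psi_k$, so that
$J^*\psi=\sum_k\ip{\psi}{\psi_k}e_k$. Then
\[
K(s)=J^*W_A(-s)J
\]
solves \eqref{eq:K} and has the properties in (a). It is the only bounded
solution because $\mu^{1/2}$ has dense range.

The energy equals $\sum_k\lambda_k\norm{H_A^{1/2}\psi_k}^2$. If it is
finite, every $\psi_k$ lies in the domain of $H_A^{1/2}$, where $s\tp R_A$
is defined and linear in $s$. Thus (b) holds with
$X(s)=J^*(s\tp R_A)J$.
\end{proof}

Write $K_i$, $X_i$, $\cD_i$ for the objects attached to $\rho_i$, and put
$K_i^{(u)}(s)=\mu_i^{\ii u}K_i(s)\mu_i^{-\ii u}$. The operator Bernstein
equation and the modular commutation relation of \cite{HZH} require that,
for all $s,t\in\R^d$ and $u,v\in\R$,
\begin{gather}
K_1(s+t)\otimes K_2(s-t)=K_1(s)K_1(t)\otimes K_2(s)K_2(-t),
\tag{B}\label{eq:B}\\
\bigl[K_1^{(u)}(s)\otimes K_2^{(u)}(s),\,
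      K_1^{(v)}(t)\otimes K_2^{(v)}(-t)\bigr]=0.
\tag{M}\label{eq:M}
\end{gather}

\section{Main theorem}
\label{sec:main}

\begin{theorem}[{Hosseini, Zhao and Hayashi \cite[Theorem~3.1]{HZH}}]
\label{thm:main}
For independent inputs $\rho_1,\rho_2$ obeying \eqref{eq:assumptions},
each of the following conditions implies the other two.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $I(A_+:A_-\mid U_1U_2)_\omega=0$.
\item The identities \eqref{eq:B} and \eqref{eq:M} hold.
\item There are a countable, possibly empty set $\cI$, numbers
$q_\ell\in(0,1)$ with $\sum_{\ell\in\cI}q_\ell<\infty$, and a centered
Gaussian state $\gamma$ on $AQ$ with marginal $\gamma_Q=\tau_Q$, such
that for $i=1,2$, after a unitary on the memory alone,
\begin{equation}\label{eq:normal}
\cH_{U_i}=\cH_Q\otimes\bigoplus_{j\in\cJ_i}\cK_j^{(i)},
\qquad
\rho_i=\bigoplus_{j\in\cJ_i}p_j^{(i)}\,\gamma^{b_j^{(i)}}\otimes\nu_j^{(i)}.
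\end{equation}
Here $\cJ_i$ is countable, the weights $p_j^{(i)}>0$ sum to one,
$b_j^{(i)}\in\R^d$, and $\nu_j^{(i)}$ is a faithful state on
$\cK_j^{(i)}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof roadmap]
Proposition~\ref{prop:markov} leads from (i) to (ii). Given (ii),
Proposition~\ref{prop:fock} finds $\mu_i$ and $X_i$ from \eqref{eq:M},
Proposition~\ref{prop:solve} finds $K_i$ from \eqref{eq:B}, and
Subsection~\ref{subsec:core} reads off (iii).
Subsection~\ref{subsec:converse} returns from (iii) to (i).
\end{proof}

The separability statement of \cite{HZH} follows at once.

\begin{corollary}
Assume \eqref{eq:assumptions} and \textup{(i)}. If $\cI$ is empty, and in
particular if $\mu_1$ or $\mu_2$ has finite rank, then each $\rho_i$ is
separable between $A_i$ and $U_i$.
\end{corollary}

\begin{proof}
For empty $\cI$, \eqref{eq:normal} is a mixture of product states. For
nonempty $\cI$, both memories contain the infinite-dimensional factor
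$\cH_Q$.
\end{proof}

\begin{remark}
Our proof produces one-dimensional spaces $\cK_j^{(i)}$. Merging the
indices that share a value of $b_j^{(i)}$ gives \eqref{eq:normal} with
distinct displacements.
\end{remark}

\section{The operator identities}
\label{sec:markov}

We follow \cite[Proposition~4.1 and Appendix~A]{HZH}, with one shortcut.
Only the two identities have to be carried back from the regularized
state, so we need no structure theorem for non-faithful states.

\begin{proposition}[Markov reduction]\label{prop:markov}
If \eqref{eq:assumptions} and \textup{(i)} hold, then so do \eqref{eq:B}
and \eqref{eq:M}.
\end{proposition}

\begin{proof}
Let $M=U_1U_2$, $\mu=\mu_1\otimes\mu_2$ and
$\alpha_u(Z)=\mu^{\ii u}Z\mu^{-\ii u}$. By \eqref{eq:beam}, the operator
$F(s,t)=K_1(s+t)\otimes K_2(s-t)$ satisfies
\begin{equation}\label{eq:F}
\Tr_{A_+A_-}\bigl[\omega\,
(W_A(\sqrt2s)\otimes W_A(\sqrt2t)\otimes I)\bigr]
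=\mu^{1/2}F(s,t)\mu^{1/2}.
\end{equation}
We must show that the two expressions
\begin{equation}\label{eq:defects}
F(s,t)-F(s,0)F(0,t),\qquad
[\alpha_u(F(s,0)),\alpha_v(F(0,t))]
\end{equation}
vanish.

Fix a faithful thermal state $\vartheta$ of $A$. Apply the channel
$\eta\mapsto\frac12(\eta+\vartheta\Tr\eta)$ to both $A_+$ and $A_-$, and
call the result $\widetilde\omega$. This state dominates
$\frac14\vartheta\otimes\vartheta\otimes\mu$, so it is faithful. It has
finite energy and memory marginal $\mu$, and its conditional mutual
information is zero by data processing. With
$c(s)=\Tr[\vartheta W_A(\sqrt2s)]$, the solution of \eqref{eq:F} for
$\widetilde\omega$ is
\[
\widetilde F(s,t)
=\tfrac14\bigl(F(s,t)+c(t)F(s,0)+c(s)F(0,t)+c(s)c(t)I\bigr).
\]
In particular, $\widetilde F(s,0)=\frac12(F(s,0)+c(s)I)$, and similarly
for $\widetilde F(0,t)$. Replacing $F$ by $\widetilde F$ therefore
multiplies both expressions in \eqref{eq:defects} by $\frac14$.

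Now apply Theorem~\ref{thm:JP} to $\widetilde\omega$, and
Lemma~\ref{lem:K}(a) to the two factors of each block. This gives
\[
\mu=\bigoplus_a r_a\,\zeta^a_{L_a}\otimes\zeta^a_{R_a},\qquad
\widetilde F(s,t)=\bigoplus_aK_{L_a}(\sqrt2s)\otimes K_{R_a}(\sqrt2t).
\]
Hence $\widetilde F(s,t)=\widetilde F(s,0)\widetilde F(0,t)$. Moreover,
$\alpha_u(\widetilde F(s,0))$ acts only on the factors $L_a$, and
$\alpha_v(\widetilde F(0,t))$ only on the factors $R_a$, so they commute.
\end{proof}

\section{Ladder operators and the common thermal factor}
\label{sec:ladder}

Throughout this section we assume finite energy and \eqref{eq:M}.

\subsection{Scalar commutators}

Let $\mu$ be a faithful state on $\cH$. For $\lambda>0$, let $P_\lambda$
be the projection onto $E_\lambda=\ker(\mu-\lambda)$, which may be zero.
Because $\Tr\mu=1$, each $E_\lambda$ is finite-dimensional and only
finitely many eigenvalues exceed $\lambda$. Let $\cD$ be the algebraic
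sum of the $E_\lambda$. For a linear map $Z:\cD\to\cH$ and $q>0$, define
$Z^{[q]}:\cD\to\cD$ by
\[
Z^{[q]}\xi=P_{q\lambda}Z\xi,\qquad \xi\in E_\lambda.
\]
Thus $Z^{[q]}$ maps $E_\lambda$ into $E_{q\lambda}$, and for an
eigenvector $\xi$ we have the orthogonal expansion
\begin{equation}\label{eq:expansion}
Z\xi=\sum_{q>0}Z^{[q]}\xi.
\end{equation}

We apply this to $\mu_i$ and $X_i(z)$, extended complex-linearly to
$z\in\C^d$. Let $\dagger$ denote the formal adjoint on $\cD_i$, defined
by $\ip{T\xi}{\eta}=\ip{\xi}{T^\dagger\eta}$. Symmetry of $X_i(s)$ gives
$X_i^{[q]}(z)^\dagger=X_i^{[1/q]}(\bar z)$.

\begin{lemma}[Scalar commutators]\label{lem:scalar}
For $q,r>0$ and $z,w\in\C^d$, the commutator
$[X_i^{[q]}(z),X_i^{[r]}(w)]$ is a scalar multiple of the identity on
$\cD_i$. The scalar is the same for $i=1$ and $i=2$, and it is zero
unless $r=1/q\ne1$.
\end{lemma}

\begin{proof}
We work with $\mu=\mu_1\otimes\mu_2$, for which $\cD$ is the algebraic
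tensor product of $\cD_1$ and $\cD_2$. For bounded $Z$, the averages
\[
\frac1T\int_0^Tq^{-\ii u}\,\mu^{\ii u}Z\mu^{-\ii u}\,du
\]
have norm at most $\norm Z$. As $T\to\infty$, their matrix elements
between eigenvectors tend to those of $Z^{[q]}$. So they converge weakly
to a bounded extension of $Z^{[q]}$. Commutation with a fixed bounded
operator survives weak limits. Averaging \eqref{eq:M} first in $u$ and
then in $v$ therefore gives
\[
\bigl[F_+(s)^{[q]},F_-(t)^{[r]}\bigr]=0,
\qquad F_\pm(s):=K_1(s)\otimes K_2(\pm s).
\]
Since $I^{[q]}$ is $I$ or $0$, the same identity holds with each
$F_\pm(x)$ replaced by $(F_\pm(\varepsilon x)-I)/(\ii\varepsilon)$. By
Lemma~\ref{lem:K}, these quotients converge on $\cD$ to
$X_1(x)\otimes I\pm I\otimes X_2(x)$. On a fixed $E_\lambda$ the
commutator involves only products of finite matrices, so we may let
$\varepsilon\to0$. As $(X_1(x)\otimes I)^{[q]}=X_1^{[q]}(x)\otimes I$,
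and likewise for $X_2$, the result is
\[
[X_1^{[q]}(s),X_1^{[r]}(t)]\otimes I
=I\otimes[X_2^{[q]}(s),X_2^{[r]}(t)].
\]
An identity $T_1\otimes I=I\otimes T_2$ forces $T_1$ and $T_2$ to be the
same scalar. Bilinearity extends this conclusion to complex arguments.

The commutator maps each eigenspace $E_\lambda$ of $\mu_i$ into
$E_{qr\lambda}$, so the scalar is zero if $qr\ne1$. If $q=r=1$, its
restriction to an eigenspace is a commutator of finite square matrices.
It then has trace zero, and the scalar vanishes again.
\end{proof}

For $0<q<1$ we can now define a sesquilinear form $h_q$ on $\C^d$, the
same for both inputs, by
\begin{equation}\label{eq:h}
[X_i^{[q]}(z)^\dagger,X_i^{[q]}(w)]=h_q(z,w)I.
\end{equation}

\begin{lemma}[Positivity]\label{lem:positive}
The forms $h_q$ are positive semidefinite, only countably many are
nonzero, and $\sum_{q<1}h_q(s,s)<\infty$ for $s\in\R^d$. If $h_q(z,z)=0$,
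then $X_i^{[q]}(z)=0$.
\end{lemma}

\begin{proof}
Fix $i$, and let $e$ be a unit eigenvector for the largest eigenvalue of
$\mu_i$. The operator $X_i^{[q]}(z)^\dagger$ raises the eigenvalue, so it
kills $e$. Hence
\[
h_q(z,w)=\ip{X_i^{[q]}(z)e}{X_i^{[q]}(w)e}.
\]
This form is positive semidefinite, and it is zero unless $q\norm{\mu_i}$
is an eigenvalue. By \eqref{eq:expansion},
$\sum_{q<1}h_q(s,s)\le\norm{X_i(s)e}^2$.

Suppose that $h_q(z,z)=0$, and put $T=X_i^{[q]}(z)$. Then
$\norm{T\xi}=\norm{T^\dagger\xi}$ on $\cD_i$. If $T\ne0$, take the
largest $\lambda$ with $TE_\lambda\ne0$. Since $T$ vanishes on
$E_{\lambda/q}$, its adjoint vanishes on $E_\lambda$. This contradicts
the equality of norms.
\end{proof}

\subsection{The Fock basis}

\begin{proposition}[Common thermal factor]\label{prop:fock}
Assume finite energy and \eqref{eq:M}. There are a countable set $\cI$,
numbers $q_\ell\in(0,1)$ with $\sum_\ell q_\ell<\infty$, and a
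real-linear map $L:\R^d\to\ell^2(\cI)$, all independent of $i$, with the
following property. Each $\cH_{U_i}$ can be identified with
$\cH_Q\otimes\ell^2(\cJ_i)$, for a countable set $\cJ_i$, so that $\cD_i$
is the span of the vectors $|\bfm\rangle\otimes|j\rangle$ and
\begin{equation}\label{eq:fock}
\mu_i=\bigoplus_{j\in\cJ_i}p_j^{(i)}\tau_Q,\qquad
X_i(s)=\bigoplus_{j\in\cJ_i}\bigl(\phi(Ls)+s\tp b_j^{(i)}\bigr)
\quad\text{on }\cD_i.
\end{equation}
The weights $p_j^{(i)}$ are positive and sum to one, and
$b_j^{(i)}\in\R^d$.
\end{proposition}

\begin{proof}
\emph{The modes.}
For each $q<1$, choose vectors in $\C^d$ that form an $h_q$-orthonormal
basis modulo the null space of $h_q$. List all the chosen vectors as
$(z_\ell)_{\ell\in\cI}$, let $q_\ell$ be the value of $q$ for which
$z_\ell$ was chosen, and set $(Ls)_\ell=h_{q_\ell}(z_\ell,s)$. These data
depend only on the forms $h_q$. By Lemma~\ref{lem:positive}, $\cI$ is
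countable and $\norm{Ls}^2=\sum_{q<1}h_q(s,s)<\infty$.

Now fix $i$ and drop it from the notation. On $\cD$, define
$a_\ell^\dagger=X^{[q_\ell]}(z_\ell)$, with formal adjoint $a_\ell$.
Lemma~\ref{lem:scalar} and \eqref{eq:h} give
\begin{equation}\label{eq:ccr}
[a_k,a_\ell^\dagger]=\delta_{k\ell}I,\qquad
[a_k,a_\ell]=[a_k^\dagger,a_\ell^\dagger]=0.
\end{equation}
The same lemma shows that the operators $X^{[1]}(s)$ commute with one
another and with all $a_\ell$ and $a_\ell^\dagger$. For $q<1$, the vector
$s-\sum_{\ell:\,q_\ell=q}(Ls)_\ell z_\ell$ is $h_q$-null. The last part of
Lemma~\ref{lem:positive} thus yields
\begin{equation}\label{eq:components}
X^{[q]}(s)=\sum_{\ell:\,q_\ell=q}(Ls)_\ell\,a_\ell^\dagger,\qquad
X^{[1/q]}(s)=\sum_{\ell:\,q_\ell=q}\overline{(Ls)_\ell}\,a_\ell.
\end{equation}

\emph{The vacua.}
Let $N_\lambda=\{\xi\in E_\lambda:a_\ell\xi=0\text{ for all }\ell\}$.
This finite-dimensional space is invariant under the commuting symmetric
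operators $X^{[1]}(s)$. Choose an orthonormal basis of joint eigenvectors
in each $N_\lambda$, and list them all as $(v_j)_{j\in\cJ}$. Then
$\mu v_j=\lambda_jv_j$ and $X^{[1]}(s)v_j=(s\tp b_j)v_j$, for some
$\lambda_j>0$ and $b_j\in\R^d$. By \eqref{eq:ccr}, the vectors
\[
v_{\bfm,j}=\prod_\ell\frac{(a_\ell^\dagger)^{m_\ell}}{\sqrt{m_\ell!}}\;v_j
\]
are orthonormal, and $a_\ell,a_\ell^\dagger$ act on the index $\bfm$ as
the usual annihilation and creation operators. Also,
\begin{equation}\label{eq:eigen}
\mu v_{\bfm,j}=q^{\bfm}\lambda_j\,v_{\bfm,j},\qquad
X^{[1]}(s)v_{\bfm,j}=(s\tp b_j)\,v_{\bfm,j}.
\end{equation}

\emph{Completeness.}
A vector in $E_\lambda$ is orthogonal to
$a_\ell^\dagger E_{\lambda/q_\ell}$ exactly when $a_\ell$ kills it. Since
$E_\lambda$ is finite-dimensional, this means that
\[
E_\lambda=N_\lambda+\sum_\ell a_\ell^\dagger E_{\lambda/q_\ell},
\]
where the sum is algebraic. Every $\lambda/q_\ell$ exceeds $\lambda$.
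Induction along the decreasing list of eigenvalues shows that the
$v_{\bfm,j}$ span $\cD$. They are therefore an orthonormal basis of
$\cH_U$, which we identify with the basis $|\bfm\rangle\otimes|j\rangle$.

Taking the trace of $\mu$ in this basis gives
$1=\mathcal Z\sum_j\lambda_j$, where $\mathcal Z=\sum_{\bfm}q^{\bfm}$.
Hence $\sum_\ell q_\ell\le\mathcal Z<\infty$, and the first formula in
\eqref{eq:fock} holds with $p_j=\mathcal Z\lambda_j$. For the second,
insert \eqref{eq:components} and \eqref{eq:eigen} into the expansion
\eqref{eq:expansion} of $X(s)v_{\bfm,j}$.
\end{proof}

\section{Solution of the operator Bernstein equation}
\label{sec:solve}

With the derivative known, \eqref{eq:B} determines $K_i$ up to a scalar
function.

\begin{proposition}[Recovery from the derivative]\label{prop:solve}
Assume finite energy, \eqref{eq:B} and \eqref{eq:M}. In the
representation of Proposition~\ref{prop:fock},
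\begin{equation}\label{eq:solution}
K_i(s)=g(s)V_i(s),\qquad
V_i(s):=\bigoplus_{j\in\cJ_i}e^{\ii s\tp b_j^{(i)}}W_Q(Ls),
\end{equation}
where the function $g\ge0$ does not depend on $i$ and satisfies
\begin{equation}\label{eq:parallelogram}
g(s+t)g(s-t)=g(s)^2g(t)^2.
\end{equation}
\end{proposition}

\begin{proof}
The cases $t=s$ and $t=-s$ of \eqref{eq:B} are
\[
K_1(2s)\otimes I=K_1(s)^2\otimes K_2(s)K_2(s)^*,\qquad
I\otimes K_2(2s)=K_1(s)K_1(s)^*\otimes K_2(s)^2.
\]
Taking the expectation of the other tensor factor in a unit vector shows
that $K_i(2s)$ equals $K_i(s)^2$ times a number in $[0,1]$. For fixed $i$
and $s$, iteration gives
\[
K_i(s)=c_k\,K_i(s/2^k)^{2^k},\qquad 0\le c_k\le1.
\]
By \eqref{eq:fock} and \ref{F:core}, $X_i(s)$ is a direct sum of
essentially self-adjoint operators. It is thus essentially self-adjoint
on $\cD_i$, and $e^{\ii\overline{X_i(s)}}=V_i(s)$.
Theorem~\ref{thm:Chernoff}, applied to
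$C(\varepsilon)=K_i(\varepsilon s)$, shows that
$K_i(s/2^k)^{2^k}\to V_i(s)$ strongly. Passing to a convergent
subsequence of $(c_k)$, we get $K_i(s)=g_i(s)V_i(s)$ with $g_i(s)\ge0$.

The function $g_i(s)=\norm{K_i(s)}$ is even and equals $1$ at the origin.
The norm of \eqref{eq:B} is
\[
g_1(s+t)g_2(s-t)=g_1(s)g_1(t)g_2(s)g_2(t).
\]
Comparing $t=s$ with $t=-s$ gives $g_1=g_2$, and
\eqref{eq:parallelogram} follows.
\end{proof}

\section{Reconstruction of the inputs and converse}
\label{sec:reconstruction}

\subsection{The common Gaussian state}
\label{subsec:core}

Assume (ii). By \eqref{eq:K}, \eqref{eq:fock} and \eqref{eq:solution},
\begin{equation}\label{eq:blocks}
\Tr_{A}[\rho_i(W_A(s)\otimes I)]
=\bigoplus_{j\in\cJ_i}p_j^{(i)}e^{\ii s\tp b_j^{(i)}}\Phi(s),
\qquad
\Phi(s):=g(s)\,\tau_Q^{1/2}W_Q(Ls)\tau_Q^{1/2}.
\end{equation}
Pick one $j\in\cJ_1$. The compression
$\langle j|\rho_1|j\rangle/p_j^{(1)}$ is a state on $AQ$; let $\gamma$ be
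its displacement by $-b_j^{(1)}$. Then
$\Tr_A[\gamma(W_A(s)\otimes I)]=\Phi(s)$, and $s=0$ gives
$\gamma_Q=\tau_Q$. By \eqref{eq:blocks} and \ref{F:unique},
\[
\rho_i=\sum_{j\in\cJ_i}p_j^{(i)}\,\gamma^{b_j^{(i)}}\otimes|j\rangle\langle j|,
\qquad i=1,2.
\]

It remains to see that $\gamma$ is centered Gaussian, which needs no
computation of its covariance. We have
\[
\chi_\gamma(s,f)=g(s)\,\theta(Ls,f),\qquad
\theta(f',f):=\Tr[\tau_Q^{1/2}W_Q(f')\tau_Q^{1/2}W_Q(f)].
\]
Regard $\theta$ as a function on $\ell^2(\cI)\oplus\ell^2(\cI)$. It
satisfies $\theta(0)=1$ and $\theta(-x)=\overline{\theta(x)}$. Write
$\theta(x)\theta(y)$ as one trace on $\cH_Q\otimes\cH_Q$, and conjugate
each of its four factors by $B_Q$. By \ref{F:beam},
\[
\theta(x)\theta(y)
=\theta\Bigl(\frac{x+y}{\sqrt2}\Bigr)\theta\Bigl(\frac{x-y}{\sqrt2}\Bigr).
\]
The case $x=0$ reads $\theta(y)=|\theta(y/\sqrt2)|^2$. Hence $\theta\ge0$
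and
\[
\theta(x+y)\theta(x-y)=\theta(\sqrt2x)\theta(\sqrt2y)
=\theta(x)^2\theta(y)^2.
\]

So $g$ and $\theta$ are both nonnegative solutions of
\eqref{eq:parallelogram}. Since $L$ is real-linear, so is $\chi_\gamma$.
In particular, $\chi_\gamma(2x)=\chi_\gamma(x)^4$. As $\chi_\gamma$ is
continuous and $\chi_\gamma(0)=1$, it has no zeros. Thus
$\log\chi_\gamma$ is a continuous real solution of the parallelogram law,
and polarization \cite{JvN} shows that it is a quadratic form. This
proves (iii).

\subsection{The converse}
\label{subsec:converse}

Assume (iii), and apply $B_Q$ to the two copies of $Q$ inside $M=U_1U_2$.
This is a unitary on $M$, so it changes none of the four entropies in
(i). Because $\log\chi_\gamma$ is a quadratic form, \eqref{eq:beam} and
\ref{F:unique} show that $B_A\otimes B_Q$ sends
$\gamma^b\otimes\gamma^{b'}$ to
$\gamma^{(b+b')/\sqrt2}\otimes\gamma^{(b-b')/\sqrt2}$. The output state
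therefore becomes
\[
\bigoplus_{j,k}p_j^{(1)}p_k^{(2)}\,
\gamma_{A_+Q_+}^{b_{jk}^+}\otimes\gamma_{A_-Q_-}^{b_{jk}^-}
\otimes\nu_j^{(1)}\otimes\nu_k^{(2)},
\qquad b_{jk}^\pm=\frac{b_j^{(1)}\pm b_k^{(2)}}{\sqrt2}.
\]
Let $S_0$ be the entropy of
$\bigoplus_{j,k}p_j^{(1)}p_k^{(2)}\nu_j^{(1)}\otimes\nu_k^{(2)}$. A
displacement changes neither the spectrum of $\gamma$ nor its marginal
$\tau_Q$. Hence
\[
\begin{gathered}
S(M)=S_0+2S(\tau_Q),\qquad S(A_+A_-M)=S_0+2S(\gamma),\\
S(A_+M)=S(A_-M)=S_0+S(\tau_Q)+S(\gamma).
\end{gathered}
\]
These entropies are finite by \eqref{eq:assumptions}, so
$I(A_+:A_-\mid M)_\omega=0$. Theorem~\ref{thm:main} is proved.\qed

\section{Conclusion}

We have reproved the theorem of Hosseini, Zhao and Hayashi under their
hypotheses of finite energy and finite memory entropy. In this proof the
two operator identities have separate tasks. The modular commutation
relation alone produces the common thermal modes, by linear algebra on
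the eigenspaces of the memory states. The Bernstein equation then
determines each normalized characteristic function from its derivative
at the origin, up to a scalar function shared by the two inputs.

\begin{thebibliography}{99}

\bibitem{Kac}
M.~Kac, On a characterization of the normal distribution,
\emph{Amer. J. Math.} \textbf{61} (1939), 726--728.

\bibitem{Bernstein}
S.~N. Bernstein, On a property which characterizes Gauss's law (in
Russian), \emph{Trudy Leningrad. Politekhn. Inst.} (1941), 21--22.

\bibitem{GengNair}
Y.~Geng and C.~Nair, The capacity region of the two-receiver Gaussian
vector broadcast channel with private and common messages,
\emph{IEEE Trans. Inform. Theory} \textbf{60} (2014), 2087--2104.

\bibitem{Springer}
S.~C. Springer, J.~Lee, M.~Bellini and M.~S. Kim, Conditions for
factorizable output from a beam splitter,
\emph{Phys. Rev. A} \textbf{79} (2009), 062303.

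\bibitem{Cuesta}
J.~Cuesta, A stable quantum Darmois--Skitovich theorem,
\emph{J. Math. Phys.} \textbf{61} (2020), 022201.

\bibitem{HZH}
H.~Hosseini, J.~Zhao and M.~Hayashi, A conditional quantum
Kac--Bernstein theorem, arXiv:2611.04363 (2026).

\bibitem{HJPW}
P.~Hayden, R.~Jozsa, D.~Petz and A.~Winter, Structure of states which
satisfy strong subadditivity of quantum entropy with equality,
\emph{Comm. Math. Phys.} \textbf{246} (2004), 359--374.

\bibitem{JP}
A.~Jen\v{c}ov\'a and D.~Petz, Sufficiency in quantum statistical
inference, \emph{Comm. Math. Phys.} \textbf{263} (2006), 259--276;
arXiv:math-ph/0412093.

\bibitem{Chernoff}
P.~R. Chernoff, Note on product formulas for operator semigroups,
\emph{J. Funct. Anal.} \textbf{2} (1968), 238--242.

\bibitem{Davies}
E.~B. Davies, Markovian master equations,
\emph{Comm. Math. Phys.} \textbf{39} (1974), 91--110.

\bibitem{FLM}
I.~Frenkel, J.~Lepowsky and A.~Meurman,
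\emph{Vertex Operator Algebras and the Monster}, Academic Press, 1988.

\bibitem{ReedSimon}
M.~Reed and B.~Simon, \emph{Methods of Modern Mathematical Physics II:
Fourier Analysis, Self-Adjointness}, Academic Press, 1975.

\bibitem{BratteliRobinson}
O.~Bratteli and D.~W. Robinson, \emph{Operator Algebras and Quantum
Statistical Mechanics II}, Springer, 1981.

\bibitem{EngelNagel}
K.-J. Engel and R.~Nagel, \emph{One-Parameter Semigroups for Linear
Evolution Equations}, Springer, 2000.

\bibitem{JvN}
P.~Jordan and J.~von Neumann, On inner products in linear, metric
spaces, \emph{Ann. of Math.} \textbf{36} (1935), 719--723.

\end{thebibliography}

\end{document}
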